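# A square law for efficiency in well-conditioned sparse moment models

Claude

*Autonomous unpublished manuscript*

**Abstract**: Penalized exponentially tilted and empirical likelihood estimators have an oracle variance, but only pointwise. This paper finds the smallest variance that can hold uniformly. We consider smooth, well-conditioned moment models with bounded fourth moments and at most $s\to\infty$ nonzero parameters. Let $V_n(k)$ be the largest efficient variance of a linear contrast over submodels with $k$ unknown coordinates. At a point with at most $s/2$ nonzero parameters, the efficiency bound is $V_*=\lim_{M\to\infty}\lim_n V_n(Ms^2)$, which can exceed the Cramér–Rao value $V_n(s)$. If $s^2=o(n)$, every limit law that holds uniformly over $s$-sparse alternatives within distance $(s/n)^{1/2}$ has $N(0,V_*)$ as a convolution factor. If the number of moments is $o(\sqrt n)$ and a standard pilot estimator is available, a suitably tuned estimator attains the bound, and its exponentially tilted likelihood ratio is asymptotically chi-squared. For linear regression with Gaussian errors and $p$ sub-Gaussian covariates of unknown, well-conditioned covariance, the bound is attained whenever $s\log^2p=o(\sqrt n)$. We deduce a necessary and sufficient condition for the oracle limit to be attainable uniformly.

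## 1 Introduction

Exponentially tilted (ET) likelihood (Kitamura and Stutzer, 1997; Imbens, Spady and Johnson, 1998) estimates a parameter $\theta\in\mathbb R^p$ from $r$ restrictions $E\{g(X;\theta)\}=0$. In fixed dimension it attains the efficiency bound of Chamberlain (1987). In growing dimension one often assumes that at most $s$ coordinates of $\theta$ are nonzero. Following Fan and Li (2001) and Leng and Tang (2012), Tang, Yan and Zhao (2016) penalized the ET likelihood and gave an oracle theorem: the estimator behaves as if the support were known. Their simulations also suggest that correlation among the variables improves precision. Chang, Tang and Wu (2018) developed penalized empirical likelihood for much larger $p$ and $r$.

Oracle theorems assume that the nonzero coefficients are large, and they can fail badly otherwise (Leeb and Pötscher, 2008). Debiasing removes this assumption (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Chang et al., 2021). Its usual benchmark, however, is the variance of the model without sparsity. It is therefore natural to ask how much efficiency sparsity really provides.

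Janková and van de Geer (2018) showed that the usual benchmark is optimal when the least favorable direction is sparse enough to lie in the model. Van de Geer (2019) showed that it can be improved otherwise. In the $s$-sparse regression model she proved efficiency when that direction has a suitable surrogate with $O(s)$ nonzero entries, and left general covariance matrices open. Armstrong, Kolesár and Kwon (2020) treated convex parameter sets, whereas the sparse set is not convex. For sparse sets, minimax rates are known in many settings (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017; Cai and Guo, 2017; Xie and Huang, 2025, 2026). Rates do not settle our question, because all the competing variances have the same order.

We answer the question for smooth models with bounded fourth moments and well-conditioned covariance and information matrices. The answer is that **not knowing $s$ nonzero parameters costs as much as fitting the worst $O(s^2)$ parameters.** We prove:

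1. a convolution theorem with this bound, for $s\to\infty$ and $s^2=o(n)$, with no growth restriction on $p\le r$;
2. attainment of the bound and a uniform Wilks theorem, for $r^2=o(n)$ and given a pilot estimator;
3. in the same regime, exact criteria for the oracle limit to be uniformly attainable and for sparsity to give no gain;
4. the same bound and its attainment in Gaussian-error regression with sub-Gaussian covariates and $s\log^2p=o(\sqrt n)$, which allows $p\gg n$.

The scale $s^2$ is familiar from rates for sparse linear functionals under independent noise (Collier et al., 2017; Xie and Huang, 2025). So are priors that place spikes at random with unequal probabilities (Chhor, Mukherjee and Sen, 2024; Xie and Huang, 2025). Those arguments lose constant factors. Our new step is analytic continuation in the intensity of the spikes. It shows that an estimator which is regular over $s$-sparse alternatives is also regular along every bounded $O(s^2)$-sparse direction, although such directions leave the model.

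Section 2 states the results, Section 3 computes the bound in examples, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2 Methods

### 2.1 Sparse moment models

Let $X_1,\dots,X_n$ be independent with law $P$, and let $g(x;\theta)\in\mathbb R^r$ be twice continuously differentiable in $\theta\in\mathbb R^p$. All objects may depend on $n$, except the constant $C_0\ge1$ below. We write $\|\cdot\|$ for the Euclidean and operator norms. For a pair $(P,\theta)$ with $E_Pg(X;\theta)=0$, put

$$\Sigma=E_P\{g(X;\theta)g(X;\theta)^\top\},\qquad \Gamma=E_P\{\partial g(X;\theta)\},\qquad J=\Gamma^\top\Sigma^{-1}\Gamma .$$

**ASSUMPTION 1.** For all $\theta'$ with $\|\theta'-\theta\|\le1/C_0$ and all unit vectors $u,d,d'$,

$$E_P|u^\top g(X;\theta')|^4+E_P|u^\top\partial g(X;\theta')d|^2+E_P|u^\top\partial^2g(X;\theta')[d,d']|\le C_0 .$$

**ASSUMPTION 2.** The eigenvalues of $\Sigma$ and $\Gamma^\top\Gamma$ lie in $[1/C_0,C_0]$.

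Assumption 1 holds for means with bounded directional fourth moments. It also holds for linear and instrumental variable regressions whose errors, covariates and instruments have bounded directional eighth moments. Assumption 2 implies $p\le r$. No matrix is assumed sparse.

We allow a known set $U$ of unrestricted coordinates, which may be empty. Throughout, $\|v\|_0$ counts the nonzero coordinates of $v$ outside $U$. The model is $\|\theta\|_0\le s$, where $s\le p$ and $s\to\infty$.

The target is $a^\top\theta$ for a unit vector $a$. Define

$$V_n(k)=\max_{\|v\|_0\le k}(2a^\top v-v^\top Jv)=\max_{A\supseteq U,\ |A\setminus U|\le k}a_A^\top (J_{AA})^{-1}a_A. \tag{2.1}$$

The last quadratic form is Chamberlain's bound when the coordinates outside $A$ are known. We assume throughout that $\liminf V_n(s^2)>0$. This holds for single coefficients and, more generally, whenever $\|a\|_0\le s^2$.

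### 2.2 The efficiency bound

Fix a sequence of pairs $(P_0,\theta_0)$ that satisfies Assumptions 1 and 2 and $\|\theta_0\|_0\le s/2$, and compute $V_n$ there. Suppose that $V_n(Ms^2)$ converges for every integer $M\ge1$, as it always does along a subsequence. Set

$$V_*=\lim_{M\to\infty}\ \lim_{n\to\infty}V_n(Ms^2). \tag{2.2}$$

Let $\mathcal N_n$ be the set of pairs $(P,\theta)$ with $E_Pg(X;\theta)=0$ and

$$\|\theta\|_0\le s,\qquad \|\theta-\theta_0\|^2\le \frac sn,\qquad \frac{dP}{dP_0}\le2,\qquad E_{P_0}\Big(\frac{dP}{dP_0}-1\Big)^2\le\frac sn .$$

This radius allows order $s$ coefficients to move by order $n^{-1/2}$ each. Call an estimator $T_n$ *regular with limit $L$* if $\sqrt n(T_n-a^\top\theta)\Rightarrow L$ along every sequence in $\mathcal N_n$.

Any approximation that is uniform over the sparse model must hold on $\mathcal N_n$. The requirement is stronger than regularity along alternatives at total distance $O(n^{-1/2})$, which is what Cramér–Rao arguments use. Those arguments give a bound of at most $V_n(s)$.

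**THEOREM 1** (Convolution and minimax bounds). *In the setting just described, let $s^2=o(n)$.*

*(i) If $T_n$ is regular with limit $L$, then $L=N(0,V_*)*L'$ for some probability law $L'$.*

*(ii) Let $k_n=o(s^2)$ and $V_n(k_n)\to V$. Let $l\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then every estimator, regular or not, satisfies*

$$\liminf_n\ \sup_{\mathcal N_n}E\,l\{\sqrt n(T_n-a^\top\theta)\}\ge E\,l(\sqrt V Z),\qquad Z\sim N(0,1).$$

Part (i) needs no asymptotic linearity of $T_n$. When $V_n(k_n)\to V_*$ for some $k_n=o(s^2)$, part (ii) extends the bound to all estimators.

### 2.3 An efficient estimator and its ET likelihood ratio

Let $r^2=o(n)$. Split the data into two blocks of size $m=\lceil n^{3/4}r^{1/2}\rceil=o(n)$ and a main block of size $N=n-2m$.

**ASSUMPTION 3.** A pilot estimator $\tilde\theta$ computed from the first block satisfies $\|\tilde\theta-\theta\|=O_p\{(r/m)^{1/2}\}$.

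This is the usual rate for unpenalized estimators (Chang, Chen and Chen, 2015). If $g$ is linear in $\theta$, Assumptions 1 and 2 imply it for the minimizer of the Euclidean norm of the sample moments.

Choose $\lambda>0$ with $s\lambda\to0$, and put $\gamma=(s\lambda)^{-1/2}$.

**Step 1.** Let $\hat\Gamma$ and $\hat\Sigma$ be the second-block averages of $\partial g$ and $gg^\top$ at $\tilde\theta$, and let $\hat J=\hat\Gamma^\top\hat\Sigma^{-1}\hat\Gamma$. On the main block put

$$\vartheta_i=\tilde\theta-\hat J^{-1}\hat\Gamma^\top\hat\Sigma^{-1}g(X_i;\tilde\theta),\qquad \check\theta=N^{-1}\sum_i\vartheta_i .$$

The inverses exist with probability tending to one.

**Step 2.** Start from $A=U$. Let $v_A=(\hat J_{AA})^{-1}a_A$, $v_{A^c}=0$ and $w=a-\hat Jv$. While $\|w\|_\infty>\lambda$, add an index maximizing $|w_j|$ to $A$ and recompute $v$ and $w$. At the end put $\hat\sigma^2=a^\top v$. This is orthogonal matching pursuit (Pati, Rezaiifar and Krishnaprasad, 1993) applied to the contrast.

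**Step 3.** Shrink each coordinate, and form a scalar estimating function for $\eta=a^\top\theta$:

$$f(x)=x-\gamma\sin(x/\gamma),\qquad \hat\theta_j=N^{-1/2}f(\sqrt N\check\theta_j),\qquad \psi_i(\eta)=(a-w)^\top\vartheta_i+w^\top\hat\theta-\eta .$$

The ET likelihood ratio and its minimizer are

$$\hat\ell(\eta)=-2N\inf_{\nu\in\mathbb R}\log\Big[\frac1N\sum_i e^{\nu\psi_i(\eta)}\Big],\qquad \hat T=(a-w)^\top\check\theta+w^\top\hat\theta .$$

**THEOREM 2** (Attainment and Wilks' theorem). *Let $r^2=o(n)$ and $s\lambda\to0$. Statements (i) and (ii) hold along every sequence $(P,\theta)$ with $\|\theta\|_0\le s$ that satisfies Assumptions 1–3.*

*(i) $\sqrt n(\hat T-a^\top\theta)/\hat\sigma\Rightarrow N(0,1)$ and $\hat\ell(a^\top\theta)\Rightarrow\chi^2_1$.*

*(ii) For every fixed $M$, with $V_n$ computed at $(P,\theta)$ and $C$ depending only on $C_0$,*

$$V_n(Ms^2)-o_p(1)\le\hat\sigma^2\le V_n(C\lambda^{-2})+o_p(1). \tag{2.3}$$

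*(iii) In the setting of Section 2.2, suppose that Assumption 3 holds along all sequences in $\mathcal N_n$. If $s\lambda\to0$ slowly enough, then $\hat T$ is regular with limit $N(0,V_*)$.*

There is no condition on the size of the nonzero coefficients. The shrinkage level $\gamma$ may diverge arbitrarily slowly, and so may lie far below the level $(\log p)^{1/2}$ used for selection. This is why Theorems 1 and 2 match without a logarithmic gap.

### 2.4 When the oracle limit holds uniformly

Let $\mathbb J=U\cup\operatorname{supp}\theta_0$. Let $v^\circ$ equal $(J_{\mathbb J\mathbb J})^{-1}a_{\mathbb J}$ on $\mathbb J$ and zero elsewhere. An oracle that knows $\mathbb J$ and uses all the moments has variance $V_n^\circ=a^\top v^\circ$. Put $b=a-Jv^\circ$. Up to sign, $b_j$ is the oracle's first-order bias per unit of an omitted coefficient $\theta_j$. Write $\|b\|_{[k]}$ for the Euclidean norm of the $k$ entries of $b$ that are largest in absolute value.

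**COROLLARY 1.** *Assume the setting of Theorem 2(iii), and let $V_n^\circ\to V^\circ$ and $a^\top J^{-1}a\to V^{\rm full}$.*

*(i) A regular estimator with the oracle limit $N(0,V^\circ)$ exists if and only if $\|b\|_{[s^2]}\to0$.*

*(ii) Sparsity gives no gain, that is, $V_*=V^{\rm full}$, if and only if*

$$\lim_{M\to\infty}\limsup_n\ \min_{\|v\|_0\le Ms^2}\|J^{-1}a-v\|=0 .$$

*In particular, there is no gain when $p=O(s^2)$.*

Thus correlation with the zero coordinates yields a uniform gain only when it is spread over many more than $s^2$ of them.

### 2.5 Linear regression in NP dimension

Let $y_i=x_i^\top\theta+\varepsilon_i$ and $U=\emptyset$. The dimension may now exceed $n$ and grow at a non-polynomial (NP) rate.

**ASSUMPTION 4.** The $x_i$ are i.i.d., and $u^\top x_i$ has sub-Gaussian norm at most $C_0$ for all unit $u$. The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the $x_i$. Both $\sigma^2$ and the eigenvalues of $\Sigma_x=Ex_ix_i^\top$ lie in $[1/C_0,C_0]$.

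Here $J=\Sigma_x/\sigma^2$. For $\|\theta_0\|_0\le s/2$, let $\mathcal N_n$ consist of the $s$-sparse $\theta$ with $\|\theta-\theta_0\|^2\le s/n$, with $\sigma$ and the law of $x_i$ held fixed.

The estimator uses neither $\Sigma_x$ nor $\sigma$. Let $\epsilon_n=s\log^2p/\sqrt n$, $m=\lceil n\epsilon_n^{1/2}\rceil$, $K=n/m$ and $N=n-m$. Compute the scaled Lasso $(\tilde\theta,\tilde\sigma)$ of Sun and Zhang (2012) from $m$ observations. Let $(\mathbf X,y)$ be the remaining data.

Run Step 2 with $G=\mathbf X^\top\mathbf X/N$ in place of $\hat J$, and put

$$B=\{j:|w_j|>\lambda(K\log p)^{-1/2}\}.$$

Let $I_B$ consist of the rows of the identity indexed by $B$. Let $H$, with rows $H_j$ for $j\in B$, minimize the convex function

$$\|H\|+(N/\log p)^{1/2}\,\|N^{-1/2}H\mathbf X-I_B\|_{\max}, \tag{2.4}$$

where $\|\cdot\|_{\max}$ is the largest absolute entry. This is a joint version of the debiasing program of Javanmard and Montanari (2014). Put

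$$Y=\sqrt N\tilde\theta_B+H(y-\mathbf X\tilde\theta),\qquad f_j(x)=x-\gamma\exp\Big(\frac{\tilde\sigma^2\|H_j\|^2}{2\gamma^2}\Big)\sin\frac x\gamma .$$

The exponential factor is the usual Gaussian deconvolution factor (see Jin, 2008). Set $\hat\theta_j=N^{-1/2}f_j(Y_j)$ for $j\in B$ and $\hat\theta_j=\tilde\theta_j$ otherwise. Finally,

$$\hat T=N^{-1}v^\top\mathbf X^\top y+w^\top\hat\theta,\qquad \hat\sigma^2=\tilde\sigma^2a^\top v .$$

**THEOREM 3.** *Let Assumption 4 hold, and define $V_*$ by (2.2).*

*(i) If $s^2=o(n)$, both conclusions of Theorem 1 hold.*

*(ii) Let $\epsilon_n^{1/2}\le s\lambda\to0$. Along every sequence of $s$-sparse $\theta$, we have $\sqrt n(\hat T-a^\top\theta)/\hat\sigma\Rightarrow N(0,1)$, and (2.3) holds. If $s\lambda\to0$ slowly enough, $\hat T$ is regular with limit $N(0,V_*)$.*

For $s\log^2p=o(\sqrt n)$, this identifies the best uniformly valid variance for every well-conditioned covariance matrix. Knowing that matrix does not lower the bound.

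## 3 Examples

Let $z_2,\dots,z_p,e$ be independent standard normal variables, and put

$$z_1=\sum_{j\ge2}\beta_jz_j+(1-R^2)^{1/2}e .$$

Here $|\beta_2|\ge|\beta_3|\ge\cdots$, and $\sum_j\beta_j^2=R^2\in(0,1)$ is fixed. The covariance of $z$ has eigenvalues $1$ and $1\pm R$. We take $U=\emptyset$ and $a=\theta_0=(1,0,\dots,0)^\top$.

**Example 1** (Mean vector). Let $X=\theta+z$, $g=X-\theta$ and $p^2=o(n)$. Coordinates with known means serve as control variates, so $V_n(k)=1-\sum_{j>k}\beta_j^2$. The sample mean has variance $1$, and the oracle has variance $1-R^2$.

With equal loadings, $V_n(s)\to1-R^2$ whenever $s=o(p)$. The Cramér–Rao argument therefore suggests that the oracle can be matched throughout this range. In fact,

$$V_*=\begin{cases}1-R^2&\text{if } s^2/p\to0,\\ 1&\text{if }\liminf s^2/p>0.\end{cases}$$

In the first case the whole oracle gain is uniformly attainable. In the second, no regular estimator improves on the sample mean.

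**Example 2** (Regression). Let $x=z$ and $\sigma=1$, so that $V_n(k)=(1-\sum_{2\le j\le k}\beta_j^2)^{-1}$. Take $\beta_j^2\propto1/j$ and $s=\lfloor p^\alpha\rfloor$, with $0<\alpha<1$ and $s\log^2p=o(\sqrt n)$. The limiting variances are as follows. The last column has $p=n^2$, $\alpha=1/6$ and $R^2=0.9$.

| Benchmark | Limit | Value |
|---|---|---|
| Oracle | $1$ | 1.00 |
| Cramér–Rao, $V_n(s)$ | $(1-\alpha R^2)^{-1}$ | 1.18 |
| Efficiency bound $V_*$ | $\{1-\min(2\alpha,1)R^2\}^{-1}$ | 1.43 |
| No sparsity, $(\Sigma_x^{-1})_{11}$ | $(1-R^2)^{-1}$ | 10.00 |

Here $V_n(s^2/\log s)\to V_*$. Hence $\hat T$ is also asymptotically minimax on $\mathcal N_n$ among all estimators, for every loss in Theorem 1(ii).

## 4 Discussion

For uniformly valid inference in the models studied here, a sparsity bound $s$ acts like a bound of order $s^2$ on the number of nuisance parameters. An efficient procedure fits slightly more than $s^2$ coordinates freely, chosen for their relevance to the target, and shrinks the others gently.

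The results have several limits.

- The bound $s$ must be supplied. Every admissible $\lambda$ gives valid inference, but how slowly $s\lambda$ must vanish to reach $V_*$ depends on the sequence of models.
- If $V_n(k)$ changes on the scale $k\asymp s^2$, asymptotically biased estimators may have smaller risk than regular ones. We have not found their exact minimax risk.
- The eigenvalue conditions exclude $p>r$ and strong factors such as equicorrelation.
- For general moment functions, attainment is proved only for $r^2=o(n)$. In regression, our condition is one logarithm stronger than the usual $s\log p=o(\sqrt n)$.

## Appendix: Proofs of Theorems

Constants $c$ and $C$ do not depend on $n$. Put $\kappa=2C_0^2$, so that the eigenvalues of $J$ lie in $[2/\kappa,\kappa/2]$. Taylor's formula and Assumption 1 give, for $\|d\|\le1/C_0$ and unit $u$,

$$\begin{gathered}\|Eg(X;\theta+d)-\Gamma d\|\le C\|d\|^2,\qquad \|E\partial g(X;\theta+d)-\Gamma\|\le C\|d\|,\\ \|u^\top\{g(X;\theta+d)-g(X;\theta)\}\|_{L^2}\le C\|d\|.\end{gathered}\tag{A.1}$$

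Write $E_0$ for expectation under $P_0$, and let $S=-\Gamma^\top\Sigma^{-1}g(X;\theta_0)$. Then $E_0S=0$ and $E_0SS^\top=J$.

**LEMMA 1.** *For $\|d\|\le c$ there is a $P_0$-density $\rho_d$ with values in $[1/2,3/2]$ such that $E_0\{\rho_d\,g(X;\theta_0+d)\}=0$ and $\|\rho_d-1-d^\top S\|_{L^2(P_0)}\le C\|d\|^2$.*

**Proof.** Assume $d\ne0$. Let $e=E_0g(X;\theta_0+d)$ and $g_d=g(X;\theta_0+d)-e$. Let $\chi(x)$ be $x$ clipped to $[-1/4,1/4]$, so that $|\chi(x)-x|\le x^2$. The map

$$\Psi(\nu)=e+E_0\{g_d\,\chi(\nu^\top g_d)\}$$

is the gradient of a convex function. By (A.1) and the fourth moment bound,

$$\Psi(\nu)=\Gamma d+\Sigma\nu+O(\|d\|^2+\|\nu\|^2).$$

Hence $\nu^\top\Psi(\nu)>0$ on the sphere $\|\nu\|=C_1\|d\|$, if $C_1$ is large and $c$ is small. The convex function therefore has a minimizer $\nu$ inside this ball. It satisfies $\Psi(\nu)=0$, so $\nu=-\Sigma^{-1}\Gamma d+O(\|d\|^2)$.

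Put $\rho_d=1+\chi(\nu^\top g_d)-E_0\chi(\nu^\top g_d)$. The required moment equation is $\Psi(\nu)=0$. Both $\chi(\nu^\top g_d)-\nu^\top g_d$ and $\nu^\top g_d-d^\top S$ have $L^2$ norm $O(\|d\|^2)$, which gives the last claim. ∎

For a finitely supported complex measure $\pi$ on $\mathbb R^p$, define

$$\|\pi\|_\kappa^2=\iint e^{\kappa h^\top h'}\pi(dh)\,\bar\pi(dh')=\sum_{k\ge0}\frac{\kappa^k}{k!}\Big\|\int h^{\otimes k}\pi(dh)\Big\|^2 .$$

The kernel is the Gaussian case of the one used by Barankin (1949). For a fixed $c\in(0,1]$, let

$$\mathcal H_n=\{h:\|h\|_0\le s/2,\ \|h\|\le c\sqrt s\}.$$

The next lemma is the source of the square law.

**LEMMA 2.** *Let $F_n:\mathbb R^p\to\mathbb C$ satisfy $|\int F_n\,d\pi|\le C\|\pi\|_\kappa$ for all such $\pi$, and let $\sup_{\mathcal H_n}|F_n|\to0$. Then $F_n(v)\to0$ along every sequence with $\|v\|=O(1)$ and $\|v\|_0=O(s^2)$.*

**Proof.** Write $v=v'+v''$, where $v'$ keeps the coordinates in $U$ and the $\lfloor s/4\rfloor$ other coordinates that are largest in absolute value. Then $\|v''\|_\infty^2=O(1/s)$, and $\|v''\|_1\le C_1s$ by the Cauchy–Schwarz inequality. Put $q=\|v''\|^2$.

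Fix $t\in(0,c]$. For $\tau\in\mathbb C$, let $\pi_\tau$ be the product measure whose $j$th factor is

$$(1-\tau|v_j|)\,\delta_0+\tau|v_j|\,\delta_{t\,{\rm sign}(v_j)}$$

for $j\in\operatorname{supp}v''$, and $\delta_{v_j}$ for all other $j$. The norm is multiplicative over coordinates, and the displayed factor has squared norm $1+|\tau|^2v_j^2(e^{\kappa t^2}-1)$. Thus

$$\|\pi_\tau\|_\kappa^2\le\exp\{\kappa\|v'\|^2+|\tau|^2q\,(e^{\kappa t^2}-1)\}, \tag{A.2}$$

and the same holds with $2\kappa$ in place of $\kappa$. The polynomials $\Phi_n(\tau)=\int F_n\,d\pi_\tau$ are therefore bounded on compact subsets of $\mathbb C$, uniformly in $n$.

*Small intensities.* Let $0\le\tau\le1/(8C_1)$. For large $n$, $\pi_\tau$ is a probability measure. The number of spikes has mean and variance at most $s/8$, so it exceeds $s/4$ with probability $O(1/s)$. Otherwise $\|h\|_0\le s/2$ and $\|h\|^2\le\|v\|^2+t^2s/4\le c^2s$ for large $n$. Hence $\pi_\tau(\mathcal H_n^c)\to0$. By the Cauchy–Schwarz inequality,

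$$\|1_{\mathcal H_n^c}\pi_\tau\|_\kappa^2\le\pi_\tau(\mathcal H_n^c)\,\|\pi_\tau\|_{2\kappa}\to0. \tag{A.3}$$

It follows that $\Phi_n(\tau)\to0$ on $[0,1/(8C_1)]$.

*Continuation.* By Vitali's theorem, $\Phi_n(\tau)\to0$ for every $\tau\in\mathbb C$, and in particular for $\tau=1/t$. With products over $\operatorname{supp}v''$,

$$e^{-\kappa\|v'\|^2}\|\pi_{1/t}-\delta_v\|_\kappa^2=\prod_j\Big(1+v_j^2\,\frac{e^{\kappa t^2}-1}{t^2}\Big)-2\prod_j\Big(1+|v_j|\,\frac{e^{\kappa t|v_j|}-1}{t}\Big)+e^{\kappa q}.$$

The first product is at most $e^{\kappa q}+Ct^2$. The second is at least $\prod_j(1+\kappa v_j^2)\ge e^{\kappa q}-C/s$. So, with $C$ independent of $t$,

$$\|\pi_{1/t}-\delta_v\|_\kappa^2\le C(t^2+1/s). \tag{A.4}$$

Therefore $\limsup_n|F_n(v)|\le Ct$. Let $t\downarrow0$. ∎

**Proof of Theorem 1.** Let $P_h$ have density $\rho_{h/\sqrt n}$. If $c$ is small, then $(P_h,\theta_0+h/\sqrt n)\in\mathcal N_n$ for all $h\in\mathcal H_n$ and large $n$. Put

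$$\Lambda_h=\prod_{i=1}^n\{1+n^{-1/2}h^\top S(X_i)\}.$$

Write $\rho=\rho_{h/\sqrt n}$ and $\rho'=1+n^{-1/2}h^\top S$. Both have mean one, so Lemma 1 gives

$$E_0(\rho'^2/\rho)=1+E_0\{(\rho'-\rho)^2/\rho\}\le1+C\|h\|^4/n^2 .$$

This does not require $\rho'\ge0$. By the Cauchy–Schwarz inequality and $s^2=o(n)$,

$$\sup_{\|h\|^2\le s}E_0\Big|\frac{dP_h^n}{dP_0^n}-\Lambda_h\Big|\le\{(1+Cs^2/n^2)^n-1\}^{1/2}\to0. \tag{A.5}$$

Since $E_0\Lambda_h\Lambda_{h'}=(1+h^\top Jh'/n)^n$, we also have

$$E_0\Big|\int\Lambda_h\,d\pi\Big|^2=\sum_{k=0}^n\binom nk n^{-k}\Big\|\int(J^{1/2}h)^{\otimes k}d\pi\Big\|^2\le\|\pi\|_\kappa^2. \tag{A.6}$$

Finally, let $v^\top Jv=1$ and $Z_n=n^{-1/2}\sum_iv^\top S(X_i)$. The summands have bounded fourth moments. Hence, under $P_0$ and for fixed real $z$,

$$Z_n\Rightarrow N(0,1),\qquad \Lambda_{zv}=\exp(zZ_n-z^2/2)+o_p(1). \tag{A.7}$$

(i) Let $W_n=\sqrt n(T_n-a^\top\theta_0)$, and let $\varphi$ be the characteristic function of $L$. Fix $\omega\in\mathbb R$ and put

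$$F_n(h)=E_0(e^{i\omega W_n}\Lambda_h)-\varphi(\omega)e^{i\omega a^\top h}.$$

Regularity and (A.5) give $\sup_{\mathcal H_n}|F_n|\to0$. Expanding the exponential and using the Cauchy–Schwarz inequality gives

$$\Big|\int e^{i\omega a^\top h}d\pi\Big|\le e^{\omega^2/(2\kappa)}\|\pi\|_\kappa .$$

Together with (A.6), this shows that Lemma 2 applies.

Fix $M$ and let $V=\lim_nV_n(Ms^2)$. Rescale a maximizer in (2.1) to obtain $v$ with $\|v\|_0\le Ms^2$, $v^\top Jv=1$ and $a^\top v\to\sqrt V$. Lemma 2 gives $F_n(zv)\to0$ for every real $z$.

Along a subsequence, $(W_n,Z_n)\Rightarrow(W,Z)$ under $P_0$. By (A.6), $\Lambda_{zv}$ is bounded in $L^2$. Hence (A.7) gives

$$E\exp(i\omega W+zZ-z^2/2)=\varphi(\omega)\,e^{i\omega z\sqrt V}.$$

We finish as in the classical characteristic function proof of Hájek's (1970) theorem. Both sides are entire in $z$, and the choice $z=-i\omega\sqrt V$ gives

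$$\varphi(\omega)e^{\omega^2V/2}=Ee^{i\omega(W-\sqrt VZ)} .$$

Let $M\to\infty$. Then $\varphi(\omega)e^{\omega^2V_*/2}$ is a continuous pointwise limit of characteristic functions, and so is itself a characteristic function.

(ii) Take $v$ with $\|v\|_0\le k_n$, $v^\top Jv=1$ and $a^\top v\to\sqrt V$; the case $V=0$ is trivial. Choose $t_n\to0$ with $t_n\sqrt s\to\infty$ and $\sqrt{k_n}/t_n=o(s)$. For fixed $z$, let $\pi$ be the measure $\pi_{1/t}$ of Lemma 2, built from $zv$ with $t=t_n$.

For large $n$, $\pi$ is a probability measure with mean $zv$. Its expected number of spikes is $o(s)$, so $\pi(\mathcal H_n)\to1$. Under $\pi$, the variance of $a^\top h$ is $O(t_n)$. By (A.2)–(A.6), the total variation distance between $\int_{\mathcal H_n}P_h^n\,d\pi$ and $P_{zv}^n$ tends to zero. Since $l$ is bounded and uniformly continuous,

$$\sup_{\mathcal N_n}E\,l\{\sqrt n(T_n-a^\top\theta)\}\ge E_{P_{zv}}l(W_n-z\sqrt V)-o(1).$$

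By (A.5) and (A.7), the family $(P_{zv}^n)_{z\in\mathbb R}$ is locally asymptotically normal with information one. For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that

$$\sup_{I\text{ finite}}\liminf_n\max_{z\in I}E_{P_{zv}}l(W_n-z\sqrt V)\ge E\,l(\sqrt VZ).$$

This proves (ii). ∎

**LEMMA 3.** *Let $G$ be positive semidefinite and let $k_0\ge\kappa^2\lambda^{-2}+1$. Suppose that the eigenvalues of $G_{AA}$ lie in $[1/\kappa,\kappa]$ whenever $A\supseteq U$ and $|A\setminus U|\le k_0$. Define $V_G$ by (2.1) with $G$ in place of $J$. Then Step 2, run with $G$, stops after at most $\kappa^2\lambda^{-2}$ additions. Its output satisfies $\|v\|\le\kappa$, $w_A=0$ and*

$$V_G(k)-2\kappa\lambda\sqrt k\le a^\top v=v^\top Gv\le V_G(\kappa^2\lambda^{-2}),\qquad k\le k_0 .$$

**Proof.** At each stage, $v$ maximizes $Q(u)=2a^\top u-u^\top Gu$ over vectors supported in $A$. This gives $w_A=0$, $\|v\|\le\kappa$ and $Q(v)=a^\top v=v^\top Gv\in[0,\kappa]$. Adding index $j$ raises the maximum by at least $w_j^2/G_{jj}>\lambda^2/\kappa$. This bounds the number of additions and proves the upper inequality.

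Now let $u$ attain $V_G(k)$. Then $\|u\|\le\kappa$. Since $w$ vanishes on $U$ and $\|w\|_\infty\le\lambda$,

$$Q(u)=2v^\top Gu-u^\top Gu+2w^\top u\le v^\top Gv+2\lambda\sqrt k\,\kappa .\qquad∎$$

**Proof of Theorem 2.** *Linearization.* Let $d=\tilde\theta-\theta$ and $\tilde\Gamma=E\partial g(X;\tilde\theta)$, where the expectation is over $X$ only. Given the first block, $\hat\Gamma$ and $\hat\Sigma$ differ from their means by $O_p(r/\sqrt m)=o_p(1)$ in Frobenius norm. By (A.1), the matrices $\hat\Gamma,\hat\Sigma,\hat J$ are therefore consistent in operator norm. Lemma 3 now proves (ii) and gives $\|w\|=O_p(1)$.

The first two blocks are independent, so $\|(\hat\Gamma-\tilde\Gamma)d\|=O_p\{(r/m)^{1/2}\|d\|\}$. Given these blocks, the bias of $\vartheta_i$ is

$$\hat J^{-1}\hat\Gamma^\top\hat\Sigma^{-1}\{\hat\Gamma d-Eg(X;\tilde\theta)\}.$$

By (A.1) and Assumption 3, its norm is $O_p(r/m)=o_p(n^{-1/2})$. Hence

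$$\sqrt N\check\theta=\mu+\xi+\Delta,\qquad \mu=\sqrt N\theta,\qquad \xi=N^{-1/2}\sum_i\zeta_i,\qquad \|\Delta\|=o_p(1).$$

Conditionally, the $\zeta_i$ are i.i.d. and centered, with covariance $\hat J^{-1}+o_p(1)$. On an event of probability tending to one, $\|w\|\le C$ and $E(u^\top\zeta_i)^4\le C$ for unit $u$. We work conditionally on the first two blocks, within this event. Since $f$ is 2-Lipschitz,

$$\sqrt N(\hat T-a^\top\theta)=(a-w)^\top\xi+\sum_jw_j\{f(\mu_j+\xi_j)-\mu_j\}+o_p(1). \tag{A.8}$$

*Nonzero coordinates.* At most $s$ indices have $w_j\mu_j\ne0$, and $|f(\mu_j+\xi_j)-\mu_j|\le|\xi_j|+\gamma$. They contribute $O_p(s\lambda\gamma)=o_p(1)$.

*Zero coordinates.* These contribute $D=\sum_{j:\mu_j=0}w_jf(\xi_j)$. The function $f$ is odd, with $|f'(x)|\le|x|/\gamma$, $|f''|\le1/\gamma$ and $|f'''|\le1/\gamma^2$. Replacing the summands of $\xi_j$ one at a time by Gaussian variables gives $|Ef(\xi_j)|\le C\gamma^{-2}N^{-1/2}$. Since $\|w\|_1\le C\sqrt p$, we obtain $ED\to0$.

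Let $D^{(i)}$ be $D$ evaluated at $\xi^{(i)}=\xi-N^{-1/2}\zeta_i$. Then

$$\Big|D-D^{(i)}-N^{-1/2}\sum_{j:\mu_j=0}w_jf'(\xi_j^{(i)})\zeta_{ij}\Big|\le\frac1{2\gamma N}\sum_j|w_j|\zeta_{ij}^2 .$$

The vectors $\xi^{(i)}$ and $\zeta_i$ are independent. The Efron–Stein inequality therefore yields

$$\operatorname{var}D\le\sum_iE(D-D^{(i)})^2\le C\gamma^{-2}(\|w\|^2+\|w\|_1^2/N)\to0 .$$

*Limit laws.* Only the first term of (A.8) remains. Since $a-w=\hat Jv$, its conditional variance is $\hat\sigma^2+o_p(1)$. By (ii), this is bounded away from zero in probability. Lyapunov's theorem gives the normal limit.

At $\eta=a^\top\theta$, the $\psi_i$ have sample mean $\hat T-a^\top\theta=O_p(n^{-1/2})$ and sample variance $\hat\sigma^2+o_p(1)$. Also $\max_i|\psi_i|=o_p(\sqrt n)$. On $|\nu|\le Cn^{-1/2}$, for any fixed $C$, the tilting weights are thus uniformly $\{1+o_p(1)\}/N$. So the second derivative of $\log(N^{-1}\sum_ie^{\nu\psi_i})$ is uniformly $\hat\sigma^2+o_p(1)$ there. By convexity,

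$$\hat\ell(a^\top\theta)=N(\hat T-a^\top\theta)^2/\hat\sigma^2+o_p(1).$$

This completes (i).

For (iii), use (A.1), the Cauchy–Schwarz inequality and the definition of $\mathcal N_n$. They show that $\Sigma$ and $\Gamma$ vary by $o(1)$ in operator norm over $\mathcal N_n$. Since $dP/dP_0\le2$, Assumptions 1 and 2 hold there with a larger constant. Moreover, $V_n(k)$ varies by $o(1)$, uniformly in $k$.

A diagonal argument gives $M_n\to\infty$ with $V_n(M_ns^2)\to V_*$. If $C(s\lambda)^{-2}\le M_n$, then (2.3) gives $\hat\sigma^2\to V_*$ in probability, and (iii) follows from (i). ∎

**Proof of Corollary 1.** By Theorems 1 and 2, $V_*$ is the smallest variance of a regular normal limit. Also $V_*\ge V^\circ$. For $v=v^\circ+d$,

$$2a^\top v-v^\top Jv=V_n^\circ+2b^\top d-d^\top Jd .$$

Since $b_{\mathbb J}=0$, this gives

$$V_n(k)\le V_n^\circ+\kappa\|b\|_{[k]}^2,\qquad V_n(k+s)\ge V_n^\circ+\kappa^{-1}\|b\|_{[k]}^2 .$$

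Together with $\|b\|_{[Ms^2]}^2\le M\|b\|_{[s^2]}^2$, these show that $V_*=V^\circ$ if and only if $\|b\|_{[s^2]}\to0$. This proves (i). Part (ii) follows from the identity

$$a^\top J^{-1}a-V_n(k)=\min_{\|v\|_0\le k}(v-J^{-1}a)^\top J(v-J^{-1}a).\qquad∎$$

**Proof of Theorem 3.** (i) The proof of Theorem 1 uses (A.5)–(A.7) only for $h$ supported in $A=\operatorname{supp}v$, where $|A|=O(s^2)=o(n)$. Let $J_n=(n\sigma^2)^{-1}\sum_ix_ix_i^\top$. The event $\mathcal E=\{\|(J_n)_{AA}\|\le\kappa\}$ has probability tending to one, and this probability does not depend on $\theta$.

Let $P_h$ be the regression law with coefficient $\theta_0+h/\sqrt n$. With $\varepsilon_i=y_i-x_i^\top\theta_0$, define

$$\Lambda_h=1_{\mathcal E}\,\frac{dP_h^n}{dP_0^n}=1_{\mathcal E}\exp\Big(\frac{h^\top\sum_ix_i\varepsilon_i}{\sigma^2\sqrt n}-\frac{h^\top J_nh}2\Big).$$

The left side of (A.5) equals $P(\mathcal E^c)\to0$, and (A.7) holds with $S=x\varepsilon/\sigma^2$. Also $E_0\Lambda_h\Lambda_{h'}=E\{1_{\mathcal E}\exp(h^\top J_nh')\}$. Expanding the exponential gives the bound in (A.6). The rest of the proof applies in $\mathbb R^A$.

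(ii) We use three standard facts.

- If $k\log p=o(N)$, the sample second moment matrix of sub-Gaussian vectors converges in operator norm, uniformly over principal submatrices of order $k$.
- If $\log p=o(N)$, then $\|\Sigma_x^{-1}G-I\|_{\max}=O_p\{(\log p/N)^{1/2}\}$.
- If $s\log p=o(m)$, the scaled Lasso with penalty a sufficiently large multiple of $(\log p/m)^{1/2}$ has $\ell_1$ error $O_p\{s(\log p/m)^{1/2}\}$ and $\ell_2$ error $O_p\{(s\log p/m)^{1/2}\}$. Also $\tilde\sigma^2-\sigma^2=O_p(m^{-1/2}+s\log p/m)$.

The first two follow from Bernstein's inequality with nets and union bounds (Vershynin, 2018). For the third, see Sun and Zhang (2012), with the restricted eigenvalue bound of Rudelson and Zhou (2013).

We have $K\sim\epsilon_n^{-1/2}$ and $s\lambda\ge\epsilon_n^{1/2}$. Hence any $k_0=O(K\lambda^{-2}\log p)$ satisfies $k_0\log p=o(n)$. Lemma 3 and the first fact prove (2.3). They also give $\|w_D\|\le1+\kappa^2$ for all sets $D$ of size at most $k_0$, with probability tending to one. Applying this to subsets of $B$ shows that

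$$|B|\le CK\lambda^{-2}\log p,\qquad \|w_B\|\le C .$$

At the matrix $N^{-1/2}I_B\Sigma_x^{-1}\mathbf X^\top$, the objective (2.4) is $O_p(1)$. This follows from the second fact and from the first fact applied to $\Sigma_x^{-1}x_i$. Both terms of (2.4) are therefore $O_p(1)$ at $H$.

Put $\mu=\sqrt N\theta$, $d=\sqrt N(\theta-\tilde\theta)$ and $\Delta=(N^{-1/2}H\mathbf X-I_B)d$. Then $Y=\mu_B+\Delta+H\varepsilon$. Since $d$ is independent of $\mathbf X$, we have $N^{-1/2}\|\mathbf Xd\|=O_p(\|d\|)$. Therefore

$$\|d\|_1=O_p(s\sqrt{K\log p}),\qquad \|\Delta\|^2=O_p(Ks\log p),\qquad \|\Delta\|_\infty=O_p\Big(\frac{\sqrt K\,s\log p}{\sqrt n}\Big)=o_p(1).$$

From $Gv=a-w$ we obtain the exact decomposition

$$\sqrt N(\hat T-a^\top\theta)=N^{-1/2}v^\top\mathbf X^\top\varepsilon-\sum_{j\notin B}w_jd_j+\sum_{j\in B}w_j\{f_j(Y_j)-\mu_j\}.$$

Condition on the pilot sample and on $\mathbf X$. The first term is exactly $N(0,\sigma^2a^\top v)$. The second is $O_p(s\lambda)$, by the definition of $B$. In the third, indices with $\mu_j\ne0$ contribute $O_p(s\lambda\gamma)$.

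For $j\in B$ with $\mu_j=0$, the Gaussian characteristic function gives

$$Ef_j(Y_j)=\Delta_j-\gamma\exp\Big\{\frac{(\tilde\sigma^2-\sigma^2)\|H_j\|^2}{2\gamma^2}\Big\}\sin\frac{\Delta_j}\gamma .$$

The conditional mean of the sum over these indices is thus at most, in absolute value,

$$O_p\big(\lambda\|\Delta\|_\infty\|\Delta\|^2+|\tilde\sigma^2-\sigma^2|\,\|w_B\|\,\|\Delta\|\big)=O_p(K^{3/2}\epsilon_n)=o_p(1).$$

Uniformly in $j$ and $x$, we have $|f_j'(x)|\le O_p(1)(1+x^2)/\gamma^2$. By the Gaussian Poincaré inequality, the conditional variance of the same sum is at most

$$\sigma^2\|H\|^2\sum_{j\in B:\,\mu_j=0}w_j^2\,Ef_j'(Y_j)^2=O_p(\gamma^{-4}).$$

This proves the normal limit. The last assertion follows from (2.3), as in Theorem 2(iii). ∎
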